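# Top-$k$ Consistency Bounds by a Single Transfer of Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $\mathcal H$-consistency bounds for comp-sum losses in top-$k$ classification stated by Mao, Mohri and Zhong (2024). The proof moves the same amount of softmax mass from each wrongly included label to each wrongly excluded one, and uses only concavity. For the logistic and sum exponential losses, it yields the bounds without their factor $k$. The original statement is not true in its entirety: for $n$ classes and $1<k<n$, it fails for the mean absolute error and for the generalized cross-entropy with $\alpha>1/2$. We give counterexamples in those cases and prove all the others at full strength, with one additional averaging argument for $0<\alpha\le 1/2$. We also settle the companion bounds for constrained and cost-sensitive losses.

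## 1. Introduction

A top-$k$ classifier returns the $k$ labels with the highest scores and errs when the true label is not among them. The scores are usually trained with a surrogate loss. How much top-$k$ error can remain once the surrogate is nearly minimized?

The asymptotic form of this question was studied by Lapin et al. (2016) and Yang and Koyejo (2020): the logistic loss is consistent for every $k$, while several hinge losses are not. Mao et al. (2024) gave a quantitative answer through the $\mathcal H$-consistency bounds of Awasthi et al. (2022a,b). Their main result, restated as a single theorem by Cortes et al. (2024), covers four comp-sum losses and extends the case $k=1$ of Mao et al. (2023). Its proof splits the top-$k$ regret into $k$ differences. For each loss separately, it then optimizes over a perturbation, over the scores, and over the conditional probabilities.

The shortest earlier route that we know of combines a plug-in regret bound with strong properness (Lorieul et al., 2021). With Pinsker's inequality, it turns a logistic regret $\epsilon$ into a top-$k$ regret of at most $\sqrt{2\epsilon}$. A rate independent of $k$ is therefore not new for that loss. However, this route relies on Pinsker's inequality, falls short of the stated bound at $k=1$, and does not give the stated bounds for the other three losses. Is there one direct argument for the whole family?

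We show that there is (Section 3). One explicit perturbation treats all misplaced labels and all four losses together. It needs no information inequality, no formula for the best conditional surrogate error, and no optimization over the scores. Only the generalized cross-entropy with $k\ge2$ needs a second short argument. The entire proof of the comp-sum bounds is in Appendices A, B.1 and B.2. Sections 4 and 5 treat constrained and cardinality-aware losses.

Several ingredients have precedents:

- Comparing a hypothesis with a perturbation of the same total mass is the method of Awasthi et al. (2022b) and Mao et al. (2023, 2024).
- The function $\Psi_\alpha$ below is a binary calibration function in the sense of Bartlett et al. (2006). Ávila Pires and Szepesvári (2016) reduce top-1 multi-class bounds to such functions.
- Symmetric differences and thresholds are standard tools in set-valued prediction (Denis and Hebiri, 2017).
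- The averaging step of Appendix B.2 follows the midpoint arguments of Zhang (2004) and Bao and Takatsu (2024).

The simplification comes from giving all transfers one size, proportional to the score threshold.

## 2. Preliminaries

Let $\mathcal X$ be the input space and $[n]$, $n\ge2$, the label space. A hypothesis $h$ ranks the labels as $\mathsf h_1(x),\dots,\mathsf h_n(x)$ by decreasing score $h(x,y)$, with ties resolved toward the larger index. The top-$k$ loss is $\ell_k(h,x,y)=1_{y\notin\{\mathsf h_1(x),\dots,\mathsf h_k(x)\}}$.

Throughout, the hypothesis set $\mathcal H$ is *symmetric and complete*, as in Mao et al. (2023, 2024). We use only the following consequence: at each $x$, the score vector $h(x,\cdot)$ ranges over all of $\mathbb R^n$.

For a loss $\ell$, write $\mathcal C_\ell(h,x)=\mathbb E[\ell(h,x,y)\mid x]$ and $\mathcal E_\ell(h)=\mathbb E_x[\mathcal C_\ell(h,x)]$, and let a star denote the infimum over $\mathcal H$. The conditional regret is $\Delta\mathcal C_\ell(h,x)=\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x)$. The minimizability gap is $\mathcal M_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]\ge0$. All our bounds concern

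$$
\mathrm{Reg}_\ell(h):=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x[\Delta\mathcal C_\ell(h,x)].
$$

When the surrogate has no approximation error, its gap vanishes, and each bound then also holds with both gaps omitted. For convex $g$, Jensen's inequality gives

$$
g(\Delta\mathcal C_{\ell_k}(h,x))\le\Delta\mathcal C_\ell(h,x)\ \text{ for all }x
\quad\Longrightarrow\quad
g(\mathrm{Reg}_{\ell_k}(h))\le\mathrm{Reg}_\ell(h).\tag{1}
$$

We may therefore fix $x$. Let $p$ be the conditional distribution of the label and $q$ the softmax of $h(x,\cdot)$. Let $S$ be the predicted set and $T$ a set of $k$ most probable labels. Put

$$A=T\setminus S,\qquad B=S\setminus T,\qquad\text{so that } |A|=|B|\le k.$$

The conditional top-$k$ error is $1-p(S)$, and its minimum is $1-p(T)$. Hence

$$
t:=\Delta\mathcal C_{\ell_k}(h,x)=p(A)-p(B)\in[0,1].\tag{2}
$$

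For $k=n$ we have $t=0$, so every bound is trivial.

## 3. $\mathcal H$-Consistency Bounds for Comp-Sum Losses

For $\alpha\le1$ and $u>0$, let $\varphi_\alpha(u)=(u^\alpha-1)/\alpha$, with $\varphi_0=\log$. The comp-sum losses in question are $L_\alpha(h,x,y)=-\varphi_\alpha(q_y)$. Write $\beta=1/(1-\alpha)$ when $\alpha<1$. The bound stated by Mao et al. (2024, Section 3), for every $1\le k\le n$, is

$$
\mathrm{Reg}_{\ell_k}(h)\le k\,\psi_\alpha^{-1}\big(\mathrm{Reg}_{L_\alpha}(h)\big).\tag{$\star$}
$$

Here $\psi_\alpha$ is defined on $[0,1]$ by the table below, and its inverse is read as $1$ beyond $\psi_\alpha(1)$.

| Loss | $\alpha$ | $\psi_\alpha(t)$ |
|---|---|---|
| Logistic | $0$ | $\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$ |
| Sum exponential | $-1$ | $1-\sqrt{1-t^2}$ |
| Mean absolute error | $1$ | $t/n$ |
| Generalized cross-entropy | in $(0,1)$ | $\frac1{\alpha n^\alpha}\Big[\big(\frac{(1+t)^\beta+(1-t)^\beta}2\big)^{1/\beta}-1\Big]$ |

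**Theorem 1.** *For each of these losses, $(\star)$ holds for all distributions and all $h\in\mathcal H$ if and only if $\alpha\le 1/2$ or $k\in\{1,n\}$.*

Theorem 1 follows from Theorems 3–6 below. The main tool involves the function

$$
\Psi_\alpha(t)=\sup_{0\le\lambda<1}\Big[\frac{1+t}2\varphi_\alpha(1+\lambda)+\frac{1-t}2\varphi_\alpha(1-\lambda)\Big],
$$

which is convex because it is a supremum of affine functions. Evaluating it (Appendix A.2) gives

$$
\psi_{-1}=2\Psi_{-1},\qquad \psi_\alpha=n^{-\alpha}\Psi_\alpha\quad(0\le\alpha\le1).\tag{3}
$$

For weights $w\in\mathbb R_+^n$, define

$$
D_\alpha(w,q)=\sup_{q'}\sum_y w_y\big[\varphi_\alpha(q'_y)-\varphi_\alpha(q_y)\big],
$$

where $q'$ ranges over the positive probability vectors. Each such vector is a softmax, so $\Delta\mathcal C_{L_\alpha}(h,x)=D_\alpha(p,q)$.

**Lemma 2 (transfer of mass).** *Let $\alpha\le1$, let $w\in\mathbb R^n_+$, and let $q$ be a positive probability vector. Let $A,B$ be disjoint sets of equal size with $w(A)+w(B)\le1$ and $t=w(A)-w(B)\ge0$. If $\tau>0$ satisfies $q_a\le\tau\le q_b$ for all $a\in A$ and $b\in B$, then*

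$$D_\alpha(w,q)\ge\tau^\alpha\,\Psi_\alpha(t).$$

Appendix A.1 proves this by testing $q'=q+\lambda\tau(1_A-1_B)$. In the setting of (2), any $\tau$ between the $(k+1)$th and the $k$th largest entries of $q$ is admissible. It remains only to bound $\tau^\alpha$ from below.

### 3.1 Logistic loss

Here $\tau^\alpha=1$.

**Theorem 3.** *For every $1\le k\le n$, $\ \mathrm{Reg}_{\ell_k}(h)\le\psi_0^{-1}\big(\mathrm{Reg}_{L_0}(h)\big)$.*

See Appendix B.1 for the proof. This is $(\star)$ without the factor $k$, and it is optimal when $n\ge2k$. To see this, give probability $\frac{1+t}{2k}$ to each of the labels $1,\dots,k$ and $\frac{1-t}{2k}$ to each of $k+1,\dots,2k$. Score these $2k$ labels equally and let the other scores tend to $-\infty$. The top-$k$ regret is $t$, and the logistic regret tends to $\psi_0(t)$.

### 3.2 Sum exponential loss

The $(k+1)$th largest entry of $q$ is at most $1/(k+1)$, so we can take $\tau^\alpha\ge k+1$.

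**Theorem 4.** *For every $1\le k\le n$, $\ \mathrm{Reg}_{\ell_k}(h)\le\psi_{-1}^{-1}\big(\tfrac2{k+1}\mathrm{Reg}_{L_{-1}}(h)\big)$.*

See Appendix B.1 for the proof. For a small surrogate regret $\epsilon$, this bound is about $2\sqrt{\epsilon/(k+1)}$, whereas $(\star)$ gives about $k\sqrt{2\epsilon}$.

### 3.3 Mean absolute error loss

For $\alpha>0$ we need $\tau$ to be large. When $k=1$ we can take $\tau\ge1/n$, but when $k\ge2$ the threshold can be arbitrarily small.

**Theorem 5.** *Let $\alpha=1$.*

*(a) For $k=1$, $(\star)$ holds.*

*(b) For $1<k<n$, $(\star)$ fails, and $L_1$ is not Bayes-consistent for $\ell_k$.*

The two parts are proved in Appendices B.1 and B.3. For a numerical instance, take $n=3$, $k=2$, $p=(0.6,0.4,0)$ and $q=(0.98,0.005,0.015)$. The top-2 regret is $0.4$ and the surrogate regret is $0.01$, so $(\star)$ would read $0.4\le0.06$. The original proof uses $q_{\mathsf h_i(x)}\ge1/n$ for every $i\le k$, which is guaranteed only for $i=1$.

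### 3.4 Generalized cross-entropy loss

**Theorem 6.** *Let $0<\alpha<1$.*

*(a) For $k=1$, $(\star)$ holds.*

*(b) If $\alpha\le1/2$, then $\mathrm{Reg}_{\ell_k}(h)\le\sqrt{2k\,\mathrm{Reg}_{L_\alpha}(h)}$ for every $k$. For $k\ge2$, this implies $(\star)$.*

*(c) If $\alpha>1/2$ and $1<k<n$, then $(\star)$ fails.*

The three parts are proved in Appendices B.1, B.2 and B.3. The bound in (b) does not depend on $n$ and grows like $\sqrt k$ instead of $k$. Part (c) refutes the square-root rate, not Bayes-consistency.

## 4. $\mathcal H$-Consistency Bounds for Constrained Losses

A constrained loss (Lee et al., 2004) has the form $\ell(h,x,y)=\sum_{y'\ne y}f(h(x,y'))$, with scores required to sum to zero. Mao et al. (2024, Section 4) state that $\mathrm{Reg}_{\ell_k}(h)\le k\,\gamma(\mathrm{Reg}_\ell(h))$ in the following cases.

| Loss | $f(u)$ | $\gamma(\epsilon)$ |
|---|---|---|
| Exponential | $e^u$ | $2\sqrt\epsilon$ |
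| Squared hinge | $(1+u)_+^2$ | $2\sqrt\epsilon$ |
| Hinge | $(1+u)_+$ | $\epsilon$ |
| $\rho$-margin | $\min\{(1+u/\rho)_+,1\}$ | $\epsilon$ |

**Theorem 7.** *Each of these four bounds holds for $k\in\{1,n\}$ and fails for $1<k<n$.*

Appendix C contains the proof. Bounds for $k=1$ go back to Awasthi et al. (2022b). The counterexample uses the same distribution as Theorems 5 and 6.

## 5. Cardinality-Aware Loss Functions

Let $\mathcal K\subseteq[n]$ be a set of cardinalities with costs $c(x,j,y)\in[0,1]$. A selector $r$, taken from a symmetric and complete class, scores each $j\in\mathcal K$ and chooses a top-scoring one, $\mathsf r(x)$. Its target loss is $\tilde\ell(r,x,y)=c(x,\mathsf r(x),y)$. The cost-sensitive surrogates of Mao et al. (2024, Section 5) are

$$
\sum_{j\in\mathcal K}(1-c(x,j,y))\,L_\alpha(r,x,j)
\qquad\text{and}\qquad
\sum_{j\in\mathcal K}c(x,j,y)\,f(r(x,j)),
$$

where the scores sum to zero in the second case.

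**Theorem 8.** *Each such surrogate $\ell$ satisfies $\mathrm{Reg}_{\tilde\ell}(r)\le\gamma(\mathrm{Reg}_\ell(r))$. For comp-sum surrogates, $\gamma(\epsilon)$ is $2\sqrt\epsilon$ if $\alpha=-1$, is $2\sqrt{n^\alpha\epsilon}$ if $0\le\alpha<1$, and is $n\epsilon$ if $\alpha=1$. For constrained surrogates, $\gamma$ is as in Section 4.*

These are exactly the original bounds, and Appendix D derives them by the same transfer. The counterexamples do not affect them, because a selector makes a top-1 decision.

## 6. Conclusion

A transfer of mass proportional to the score threshold $\tau$ reduces top-$k$ bounds to the binary calibration function, with a factor $\tau^\alpha$. This factor costs nothing for the logistic loss and helps for the sum exponential loss. For $\alpha>0$ and $1<k<n$ it can degenerate, and the stated bounds then survive exactly when $\alpha\le1/2$.

## References

- B. Ávila Pires and C. Szepesvári. Multiclass classification calibration functions. arXiv:1609.06385, 2016.
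- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. $H$-consistency bounds for surrogate loss minimizers. *ICML*, 2022a.
- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. Multi-class $H$-consistency bounds. *NeurIPS*, 2022b.
- H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.
- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA* 101, 2006.
- C. Cortes, A. Mao, C. Mohri, M. Mohri and Y. Zhong. Cardinality-aware set prediction and top-$k$ classification. *NeurIPS*, 2024. arXiv:2407.07140.
- C. Denis and M. Hebiri. Confidence sets with expected sizes for multiclass classification. *JMLR* 18, 2017.
- M. Lapin, M. Hein and B. Schiele. Loss functions for top-$k$ error: analysis and insights. *CVPR*, 2016.
- Y. Lee, Y. Lin and G. Wahba. Multicategory support vector machines. *JASA* 99, 2004.
- T. Lorieul, A. Joly and D. Shasha. Classification under ambiguity: when is average-$K$ better than top-$K$? arXiv:2112.08851, 2021.
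- A. Mao, M. Mohri and Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. *ICML*, 2023.
- A. Mao, M. Mohri and Y. Zhong. Top-$k$ classification and cardinality-aware prediction. arXiv:2403.19625, 2024.
- F. Yang and S. Koyejo. On the consistency of top-$k$ surrogate losses. *ICML*, 2020.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR* 5, 2004.

## Appendix A. Proof of the transfer bound

### A.1 Proof of Lemma 2

The function $\varphi=\varphi_\alpha$ is concave and satisfies $\varphi(1)=0$ and $\varphi(\tau u)-\varphi(\tau)=\tau^\alpha\varphi(u)$.

Fix $0\le\lambda<1$ and set $q'=q+\lambda\tau(1_A-1_B)$. This is a positive probability vector, because $|A|=|B|$ and $q_b\ge\tau$ on $B$. Increments of a concave function are non-increasing, so for $a\in A$ and $b\in B$,

$$
\begin{aligned}
\varphi(q_a+\lambda\tau)-\varphi(q_a)&\ge\varphi(\tau+\lambda\tau)-\varphi(\tau)=\tau^\alpha\varphi(1+\lambda),\\
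\varphi(q_b-\lambda\tau)-\varphi(q_b)&\ge\varphi(\tau-\lambda\tau)-\varphi(\tau)=\tau^\alpha\varphi(1-\lambda).
\end{aligned}
$$

Sum these with weights $w$, and write $s=w(A)+w(B)\le1$. Since $\varphi(1+\lambda)+\varphi(1-\lambda)\le0$,

$$
\tau^{-\alpha}D_\alpha(w,q)\ \ge\ \frac{s+t}2\varphi(1+\lambda)+\frac{s-t}2\varphi(1-\lambda)\ \ge\ \frac{1+t}2\varphi(1+\lambda)+\frac{1-t}2\varphi(1-\lambda).
$$

Take the supremum over $\lambda$. ∎

### A.2 Proof of (3)

For $\alpha=1$, the expression defining $\Psi_1(t)$ equals $\lambda t$, so $\Psi_1(t)=t$. For $\alpha<1$ and $t<1$, the expression is concave in $\lambda$, and its derivative vanishes at

$$
1\pm\lambda=\frac{(1\pm t)^\beta}Z,\qquad Z=\frac{(1+t)^\beta+(1-t)^\beta}2.
$$

For $\alpha=0$ this means $\lambda=t$, so $\Psi_0=\psi_0$. For $\alpha\neq0$, the identity $1+\alpha\beta=\beta$ gives $\Psi_\alpha(t)=(Z^{1/\beta}-1)/\alpha$. At $\alpha=-1$ this equals $\frac12(1-\sqrt{1-t^2})$. The same formulas hold at $t=1$, where the supremum is $\varphi_\alpha(2)$. ∎

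## Appendix B. Proofs for comp-sum losses

### B.1 Proof of Theorems 3, 4, 5(a) and 6(a)

Assume $k<n$. Apply Lemma 2 with $w=p$ and the sets $A,B$ of (2), and use (3).

- If $\alpha=0$, take $\tau=q_{\mathsf h_k(x)}$. Then $D_0(p,q)\ge\psi_0(t)$.
- If $\alpha=-1$, take $\tau=q_{\mathsf h_{k+1}(x)}\le\frac1{k+1}$. Then $D_{-1}(p,q)\ge\frac{k+1}2\psi_{-1}(t)$.
- If $0<\alpha\le1$ and $k=1$, take $\tau=q_{\mathsf h_1(x)}\ge\frac1n$. Then $D_\alpha(p,q)\ge\psi_\alpha(t)$.

Each right-hand side is convex in $t$, so (1) concludes the proof. ∎

### B.2 Proof of Theorem 6(b)

Here $1<\beta\le2$. Match $A$ with $B$ arbitrarily. For each pair $(a,b)$, write $p_a=\mu+z$ and $p_b=\mu-z$, so that $0\le z\le\mu\le\frac12$. There are at most $k$ pairs, and their values of $z$ sum to $t/2$. Let $\bar p$ be obtained from $p$ by replacing both entries of each pair by their mean $\mu$.

By Hölder's inequality and its equality case, $\sup_{q'}\sum_yw_y(q'_y)^\alpha=\|w\|_\beta$ for $w\ge0$. Since $q_a\le q_b$ in each pair, $\sum_yp_yq_y^\alpha\le\sum_y\bar p_yq_y^\alpha\le\|\bar p\|_\beta$. Therefore

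$$
\alpha D_\alpha(p,q)\ge\|p\|_\beta-\|\bar p\|_\beta.\tag{4}
$$

For $\mu>0$, the even function $J(u)=(\mu+u)^\beta+(\mu-u)^\beta$ satisfies, on $|u|<\mu$,

$$
J''(u)\ge2\beta(\beta-1)\mu^{\beta-2}\ge4(\beta-1).
$$

The first step is the convexity of $v\mapsto v^{\beta-2}$. The second uses $\mu\le\frac12$ and $2^{\beta-1}\le\beta$. Thus $J(z)-J(0)\ge2(\beta-1)z^2$, which is also true when $\mu=0$. Summing over the pairs and applying Cauchy–Schwarz gives

$$
\|p\|_\beta^\beta-\|\bar p\|_\beta^\beta\ge(\beta-1)\frac{t^2}{2k}.
$$

Both norms lie in $[0,1]$, where $v\mapsto v^\beta$ is increasing and $\beta$-Lipschitz. Since $(\beta-1)/\beta=\alpha$, inequality (4) yields $D_\alpha(p,q)\ge t^2/(2k)$. Now (1) gives the stated bound.

To deduce $(\star)$, note that $\varphi_\alpha(u)=\int_0^{\log u}e^{\alpha v}\,dv$ is non-decreasing in $\alpha$, and hence so is $\Psi_\alpha$. It follows that $\psi_\alpha(u)\le\Psi_{1/2}(u)=2(\sqrt{1+u^2}-1)\le u^2$. With $R=\mathrm{Reg}_{\ell_k}(h)$ and $k\ge2$,

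$$
\psi_\alpha(R/k)\le \frac{R^2}{k^2}\le \frac{R^2}{2k}\le\mathrm{Reg}_{L_\alpha}(h).\qquad∎
$$

### B.3 Proof of Theorems 5(b) and 6(c)

Let $1<k<n$. Concentrate the distribution on one input, so that all minimizability gaps and approximation errors vanish. For $0<t<\frac12$ and $u>0$, take

$$
p=(1-t,\,t,\,0,\dots,0),\qquad h(x,\cdot)=\big((n-1)u,\,-u,\dots,-u\big).\tag{5}
$$

The predicted set contains label $1$ and omits label $2$, so the top-$k$ regret is $t$. The tie is inessential: all the surrogates are continuous in the scores, so it can be broken against label $2$ at arbitrarily small cost.

As $u\to\infty$, we have $q\to(1,0,\dots,0)$. For $\alpha=1$, the surrogate regret $\max_yp_y-\sum_yp_yq_y$ tends to $0$. This proves Theorem 5(b).

For $\frac12<\alpha<1$, by Hölder's inequality as in B.2, the surrogate regret tends to

$$
\frac{\big((1-t)^\beta+t^\beta\big)^{1/\beta}-(1-t)}\alpha=O(t^\beta)\quad(t\to0),\qquad\text{where }\beta>2.
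$$

On the other hand, $\Psi_\alpha(v)\ge\Psi_0(v)\ge v^2/2$, by monotonicity in $\alpha$ and because $\Psi_0''(v)=1/(1-v^2)\ge1$. So $(\star)$ requires a surrogate regret of at least $t^2/(2k^2n^\alpha)$. Choosing $t$ small and then $u$ large contradicts this. ∎

## Appendix C. Proof of Theorem 7

Write $h_y=h(x,y)$. The conditional surrogate error is $\sum_yw_yf(h_y)$ with $w=1-p$.

**The case $k=1$.** We allow any weights $w\in[0,1]^n$. Let $b$ be the predicted label, let $a$ minimize $w$, and put $t=w_b-w_a$. We may assume $t>0$. Set $\tau=h_b$, so that $\tau\ge0$ and $\tau\ge h_a$. If $f$ is convex, moving $\lambda\ge0$ from $h_b$ to $h_a$ shows that the surrogate regret is at least

$$
w_b[f(\tau)-f(\tau-\lambda)]-w_a[f(\tau+\lambda)-f(\tau)].
$$

- For the exponential loss, the supremum over $\lambda$ is $e^\tau(\sqrt{w_b}-\sqrt{w_a})^2\ge t^2/4$.
- For the squared hinge loss, $\lambda=t/2$ gives $(1+\tau)t^2-(w_a+w_b)t^2/4\ge t^2/2$.
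- For the hinge loss, $\lambda=1$ gives $t$.

For the $\rho$-margin loss, $h$ has error at least $w_b$. The score vector equal to $(n-1)\rho$ at $a$ and $-\rho$ elsewhere has error $w_a$, so the regret is at least $t$. In all four cases, (1) gives the bound.

**The case $1<k<n$.** Use (5). The top-$k$ regret is $t$, and $w=(t,1-t,1,\dots,1)$ has smallest entry $t$.

For the hinge loss, every feasible score vector has error at least $t\sum_y(1+h_y)=nt$, and $u=1$ attains this. For the $\rho$-margin loss, some score is non-negative, so the error is at least $t$, and $u=\rho$ attains this. In both cases the surrogate regret is zero.

For the other two losses, put $v=1-\frac t{n-1}$ and $\bar w=(t,v,\dots,v)$. Scores of the form (5) have the same error under $w$ and $\bar w$. For any positive weights $\omega$, the AM–GM and Cauchy–Schwarz inequalities give

$$
\min_{\sum h_y=0}\sum_y\omega_ye^{h_y}=n\Big(\prod_y\omega_y\Big)^{1/n},
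\qquad
\min_{\sum h_y=0}\sum_y\omega_y(1+h_y)_+^2=\frac{n^2}{\sum_y1/\omega_y}.
$$

The minima are attained when $\omega_ye^{h_y}$, respectively $\omega_y(1+h_y)$, is constant in $y$. For $\omega=\bar w$, these minimizers have the form (5) with $u>0$, since $t<v$. Their regrets under $w$ are, as $t\to0$,

$$
nt^{1/n}\big[v^{(n-1)/n}-(1-t)^{1/n}\big]=O(t^{2+1/n})
$$

and

$$
\frac{n^2}{\frac1t+\frac{n-1}v}-\frac{n^2}{\frac1t+\frac1{1-t}+n-2}=O(t^4).
$$

In the second expression, both denominators exceed $1/t$ and they differ by $O(t^2)$. Both regrets are $o(t^2)$, whereas the stated bound requires at least $t^2/(4k^2)$. ∎

## Appendix D. Proof of Theorem 8

Fix $x$ and let $c_j=\mathbb E[c(x,j,y)\mid x]$. Let $b=\mathsf r(x)$ and let $a$ minimize $c_j$. The conditional target regret is $t=c_b-c_a$, and we may assume $t>0$.

For the constrained surrogates, apply the case $k=1$ of Appendix C on the label set $\mathcal K$, with $w_j=c_j$.

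For the comp-sum surrogates, let $q$ be the softmax of $r(x,\cdot)$ and set $w_j=(1-c_j)/2$. The conditional surrogate regret is $2D_\alpha(w,q)$. By Lemma 2 with $A=\{a\}$ and $B=\{b\}$, it is at least $2\tau^\alpha\Psi_\alpha(t/2)$ for any $\tau\in[q_a,q_b]$.

- If $\alpha=-1$, take $\tau=q_a\le\frac12$. Since $\Psi_{-1}(u)\ge u^2/4$, the regret is at least $t^2/4$.
- If $0\le\alpha<1$, take $\tau=q_b\ge\frac1n$. Since $\Psi_\alpha(u)\ge u^2/2$ (see B.3), the regret is at least $t^2/(4n^\alpha)$.
- If $\alpha=1$, the same choice $\tau=q_b$ gives at least $t/n$.

Each lower bound is convex in $t$, so Jensen's inequality applies as in (1). ∎
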